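\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Fix}{\operatorname{Fix}}
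\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Iso}{\operatorname{Iso}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\D}{\operatorname{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{Bregman Isometries: Rigidity from a Single Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The convergence theory of the forward Bregman circumcenter method rests on Bregman isometries, of which only a few examples were given. We characterize these operators by proving a theorem of Beckman--Quarles type for Bregman distances.

Let $f$ be a Legendre function on $\RR^n$, $n\geq3$, such that $\dom f$ or $\dom f^*$ is open. We show that a continuous or injective operator which preserves one positive value of $\D_f$, in one direction, is affine, is onto, and preserves all values. The preserved value is arbitrary, and $f$ need not have any symmetry or further smoothness. A version for bijections holds in Hilbert spaces. In particular, a single value of the quantum relative entropy singles out the unitary and antiunitary conjugations. We also list all Bregman isometries of the classical entropies and prove that isometric reflectors across all hyperplanes exist only for quadratic functions.
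\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 52A41, 51K05; Secondary 47B49, 47H09, 90C25.

\noindent{\bfseries Keywords:} Bregman distance, Legendre function, Bregman isometry, Beckman--Quarles theorem, Aleksandrov problem, relative entropy, Bregman circumcenter method.
}

\section{Introduction}

Unless we say otherwise,
\[
\boxed{\ \HH \text{ is a real Hilbert space},\quad \dim\HH\geq3,\quad\text{and } f,g\in\Gamma_0(\HH)\text{ are Legendre.}\ }
\]

Circumcentered methods were designed to accelerate projection and reflection algorithms \cite{BBS}, and their natural input is a finite set of isometries \cite{BOW}. Ouyang and Wang \cite{OW} defined circumcenters for Bregman distances. Ouyang \cite{O} then obtained weak convergence results for the forward Bregman circumcenter method induced by \emph{Bregman isometries}, that is, by operators with $\D_f(Tx,Ty)=\D_f(x,y)$. The non-Euclidean examples in \cite{O} are coordinate scalings for the Burg entropy and coordinate flips for the Fermi--Dirac entropy, and that paper closes by asking for more. So one wants to know which Bregman isometries exist, and whether new operators appear if the defining identity is relaxed.

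For the Euclidean distance on $\RR^n$, $n\geq2$, even a drastic relaxation gives nothing new: by the theorem of Beckman and Quarles \cite{BQ}, a self-map that preserves the distance one is an isometry. The same question for other metric spaces is known as the Aleksandrov problem; see \cite{RS,Geher,AP} for normed spaces and \cite{MS} for Riemannian manifolds. On the Bregman side, maps that preserve \emph{all} values of particular matrix divergences were described in \cite{M08,MSz,M11,MPV,V}, by means of Wigner's theorem or of order automorphisms. We know of no earlier result on maps that preserve \emph{one} value of a non-Euclidean Bregman distance. The classical proofs derive new preserved distances from the given one by moving rigid figures around. This is not available here, since $\D_f$ is not symmetric, violates the triangle inequality, and may have no isometry other than the identity.

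Our main results are the following.
\begin{itemize}
\item[\textbf{R1:}] Theorem~\ref{t:main} treats $\HH=\RR^n$ with $\dom f$ or $\dom f^*$ open. If $T$ is continuous or injective and, for one pair $r,s>0$,
\[
\D_f(x,y)=r\ \Rightarrow\ \D_g(Tx,Ty)=s,
\]
then $T$ is an affine bijection and $\D_g(Tx,Ty)=\frac sr\D_f(x,y)$ for all $x,y$.
\item[\textbf{R2:}] Theorem~\ref{t:hilbert} reaches the same conclusion in Hilbert spaces, for functions which have open domains together with their conjugates, and for bijections that preserve one distance in both directions. Without surjectivity, even a Bregman isometry can fail to be affine (Example~\ref{e:sharp}).
\item[\textbf{R3:}] Corollary~\ref{c:entropies} lists the resulting operators for the classical and quantum entropies. Corollaries~\ref{c:limit} and~\ref{c:reflect} determine what circumcenter methods induced by such operators can compute, and show that a full family of reflectors forces $f$ to be quadratic.
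\end{itemize}
Two cases covered by the Euclidean theorem remain open for Bregman distances: the plane, and operators that are neither continuous nor injective.

The proof studies $T$ on a single Bregman sphere. An extremal argument shows that $T$ cannot lower the dimension of a nearly central section of the sphere. Hence $T$ induces a collineation on the bisectors and is projective on the sphere. Two such spheres then determine $T$ everywhere. Several ingredients are borrowed. The flatness of Bregman bisectors and the lifting of spheres to hyperplanes can be found in \cite{BNN}. The use of simplices with unit edges goes back to \cite{BQ}, and the passage from spheres to lines by an inversion is standard in M\"obius geometry; see, e.g., \cite{Cara}.

Section~\ref{s:prelim} describes Bregman spheres and bisectors, and Section~\ref{s:coll} contains the affine geometry that we need. The rigidity theorems are proved in Section~\ref{s:main} and applied in Section~\ref{s:appl}.

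Our notation follows \cite{BC2017}. The class of proper lower semicontinuous convex functions on $\HH$ is $\Gamma_0(\HH)$, and $f^*$ is the conjugate of $f$. We put
\[
U:=\inte\dom f,\qquad U^*:=\inte\dom f^*,\qquad V:=\inte\dom g,\qquad z^*:=\nabla f(z)\quad(z\in U).
\]
The closed ball with center $x$ and radius $\delta$ is $B[x;\delta]$, and $E_\rho:=\HH\smallsetminus B[0;\rho]$. Lines, planes and hyperplanes are affine, $\aff$ denotes the affine hull, and a \emph{flat} is a closed affine subspace. The adjoint of a bounded linear operator $M$ is $M^\top$.

\section{Bregman distances, spheres and bisectors}\label{s:prelim}

Recall from \cite[Definition~5.2 and Theorem~5.6]{BBC} that a \emph{Legendre} function is essentially smooth and essentially strictly convex. In particular, $U\neq\varnothing$; the function $f$ is strictly convex, locally Lipschitz and G\^ateaux differentiable on $U$; and $\norm{\nabla f(x_k)}\to+\infty$ whenever $x_k\in U$ tends to a boundary point of $U$. If $\HH=\RR^n$, then $\nabla f$ is continuous on $U$. The \emph{Bregman distance} is
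\[
(\forall x\in\HH)(\forall y\in U)\quad \D_f(x,y):=f(x)-f(y)-\innp{y^*,x-y}=f(x)+f^*(y^*)-\innp{x,y^*}.
\]

\begin{fact}\label{f:legendre}
{\rm\cite[Corollary~5.5, Theorem~5.10 and Lemma~7.3]{BBC}}
The conjugate $f^*$ is Legendre, and $\nabla f\colon U\to U^*$ is a bijection with inverse $\nabla f^*$. For $x,y\in U$, the function $\D_f(\cdot,y)$ is coercive and vanishes only at $y$, and $\D_f(x,y)=\D_{f^*}(y^*,x^*)$.
\end{fact}

\begin{definition}
Let $T\colon U\to V$ and $r>0$. We say that $T$ \emph{preserves the distance $r$} if
\[
(\forall x,y\in U)\quad \D_f(x,y)=r\ \Rightarrow\ \D_g(Tx,Ty)=r.
\]
We call $T$ an \emph{affine isometry} if $T$ is the restriction of a continuous affine bijection of $\HH$, again denoted by $T$, and there is a continuous affine function $l$ with $g\circ T=f+l$ on $U$.
\end{definition}

\begin{lemma}\label{l:affine}
If $T$ is an affine isometry, then $T(U)=V$, $g\circ T=f+l$ on $\HH$, and $\D_g(Tx,Ty)=\D_f(x,y)$ for all $x\in\HH$ and $y\in U$.
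\end{lemma}

\begin{proof}
The set $T(U)$ is open. If it is a proper subset of the connected set $V$, there are $x_k\in U$ with $Tx_k\to v\in V\smallsetminus T(U)$. Then $x_k$ tends to a boundary point of $U$. But $\nabla g$ is bounded near $v$, so $\nabla f(x_k)$ is bounded by the chain rule, which is absurd. Thus $T(U)=V$. Two functions in $\Gamma_0(\HH)$ coincide if their domains have the same nonempty interior and they agree there. Hence $g\circ T=f+l$, and the last assertion follows from the chain rule.
\end{proof}

The \emph{unit sphere} with center $y\in U$ and the \emph{inversion} at $y$ are
\[
S_y:=\{x\in U:\D_f(x,y)=1\},\qquad
\sigma_y\colon U\smallsetminus\{y\}\to\HH\colon z\mapsto\frac{z^*-y^*}{\D_f(y,z)}.
\]
A superscript $g$ will mark the corresponding objects for $g$. Expanding the definitions gives
\begin{equation}\label{e:bisector}
(\forall x\in U)\quad \D_f(x,z)-\D_f(x,y)=\D_f(y,z)\big(1-\innp{\sigma_y(z),x-y}\big).
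\end{equation}
We call the hyperplane $\{x\in\HH:\innp{\sigma_y(z),x-y}=1\}$ the \emph{bisector} of $y$ and $z$. It contains neither $y$ nor $z$, and it meets $S_y$ in $S_y\cap S_z$.

\begin{lemma}\label{l:sphere}
Let $y\in U$.
\begin{enumerate}
\item No line contains three points of $S_y$.
\item Let $O\subseteq U$ be open with $O\cap S_y\neq\varnothing$. Then $O\cap S_y$ lies in no closed hyperplane, and $O\cap S_z\neq\varnothing$ whenever $z^*$ is close enough to $y^*$.
\item Suppose that $\dom f$ is open and $\D_f(w,y)<1$. Then every ray from $w$ meets $S_y$ exactly once. Consequently, $\aff(A\cap S_y)=A$ for every flat $A\ni w$ with $\dim A\geq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The function $\D_f(\cdot,y)$ is strictly convex on $U$.

(ii): We may assume that $O$ is a ball around some $x\in S_y$. For small $\varepsilon>0$, the points $x_\pm:=y+(1\pm\varepsilon)(x-y)$ lie in $O$ and satisfy $\D_f(x_-,y)<1<\D_f(x_+,y)$. These inequalities persist when $y^*$ is slightly changed and $x_\pm$ are kept fixed, which proves the second claim. They also persist when $x$ moves in a small ball $B$, so every ray from $y$ through $B$ meets $O\cap S_y$. A hyperplane containing $O\cap S_y$ cannot pass through $y$, since it would then contain $B$. Hence three coplanar rays would meet it in three collinear points of $S_y$, contrary to (i).

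(iii): Along the ray, $\D_f(\cdot,y)$ is convex, lower semicontinuous and coercive, and its domain is relatively open. It is therefore continuous with values in $[0,+\infty]$ and crosses the level $1$ exactly once.
\end{proof}

\begin{lemma}\label{l:inversion}
Let $y\in U$.
\begin{enumerate}
\item The inversion $\sigma_y$ is injective.
\item If $\HH=\RR^n$ or $\dom f^*$ is open, then $E_\rho\subseteq\ran\sigma_y$ for some $\rho>0$.
\item If $\HH=\RR^n$, then $\sigma_y$ is a homeomorphism onto its range, and the sets $\{y\}\cup\sigma_y^{-1}(E_\rho)$ form a base of neighborhoods of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varphi(\eta):=\D_{f^*}(y^*+\eta,y^*)$. Then $\sigma_y(z)=p$ if and only if $z^*=y^*+tp$ for some $t>0$ with $\varphi(tp)/t=1$. For $p\neq0$, the quotient $\varphi(tp)/t$ tends to $0$ as $t\downarrow0$, and it is continuous and strictly increasing as long as $y^*+tp\in U^*$. This proves (i).

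(ii): Choose $\varepsilon,\mu>0$ with $\varphi(\eta)\geq\mu$ for $\norm\eta=\varepsilon$, as follows. If $\HH=\RR^n$, take any $\varepsilon$ with $B[y^*;\varepsilon]\subseteq U^*$ and use compactness. If $\dom f^*$ is open, take $\varepsilon$ large and use coercivity. In either case, the quotient is continuous from $\left]0,\varepsilon/\norm p\right]$ to $[0,+\infty]$, and it is finite there only when $y^*+tp\in U^*$. Its value at the right endpoint exceeds $1$ if $\norm p>\varepsilon/\mu$. So every such $p$ equals $\sigma_y(z)$ for some $z$ with $\norm{z^*-y^*}<\varepsilon$.

(iii): The first claim follows from (i) and invariance of domain. Since $\varepsilon$ above is arbitrarily small, $\sigma_y^{-1}(p)\to y$ as $\norm p\to\infty$. Since $\varphi(\eta)=o(\norm\eta)$, also $\norm{\sigma_y(z)}\to\infty$ as $z\to y$.
\end{proof}

We next lift spheres to hyperplanes in $\widehat\HH:=\HH\times\RR\times\RR$. For $x,z\in U$, set
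\[
a(x):=(x,f(x),1),\qquad \ee:=(0,1,0),\qquad
b_z(\xi,t,\alpha):=t-\innp{z^*,\xi}+\alpha\big(f^*(z^*)-1\big),
\]
and $W_z:=\ker b_z$. Then
\begin{equation}\label{e:lift}
b_z(\ee)=1,\qquad b_z\big(a(x)\big)=\D_f(x,z)-1,\qquad b_z\big(a(x)+\ee\big)=\D_f(x,z).
\end{equation}
The map $\pi_y\colon W_y\to\HH\times\RR\colon(\xi,t,\alpha)\mapsto(\xi-\alpha y,\alpha)$ is a bounded linear bijection. The continuous affine map
\[
a_y\colon\HH\to W_y\colon x\mapsto\pi_y^{-1}(x-y,1)
\]
agrees with $a$ on $S_y$, and its range spans $W_y$.

\begin{lemma}\label{l:lift}
The following hold.
\begin{enumerate}
\item If $y_1,y_2,y_3\in U$ are distinct, then $b_{y_1},b_{y_2},b_{y_3}$ are linearly independent.
\item Suppose that $\dom f$ is open and that $y,z\in U$ satisfy $0<\D_f(y,z)<1$. Then their bisector contains a point $w$ with $\D_f(w,y)<1$, and $a(S_y\cap S_z)$ spans $W_y\cap W_z$.
\end{enumerate}
\end{lemma}

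\begin{proof}
(i): Otherwise the points $(y_i^*,f^*(y_i^*))$ are collinear, although $f^*$ is strictly convex on $U^*$.

(ii): The function in \eqref{e:bisector} changes sign on the segment $[y,z]$, where $\D_f(\cdot,z)<1$. This yields $w$. Let $A$ be the bisector. The affine function $b_z\circ a_y=(b_z-b_y)\circ a_y$ equals the right-hand side of \eqref{e:bisector}. So $a_y(A)$ is the set of vectors in $W_y\cap W_z$ with last coordinate $1$, and it spans $W_y\cap W_z$. Finally, $A=\aff(S_y\cap S_z)$ by Lemma~\ref{l:sphere}(iii).
\end{proof}

\section{Collineations outside a ball}\label{s:coll}

The first lemma is a known form of the fundamental theorem of affine geometry; see \cite{CV} for far more general results. We include the classical argument of von Staudt and Darboux, since neither continuity nor surjectivity is assumed.

\begin{lemma}\label{l:plane}
Let $\Pi$ be a real affine plane. Suppose that $\Phi\colon\Pi\to\HH$ is injective, that it maps every line into a line, and that $\Phi(\Pi)$ is not contained in a line. Then $\Phi$ is affine.
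\end{lemma}

\begin{proof}
If the vertices of a triangle were mapped into a line, then the three lines through its sides would be mapped into that line. So would all of $\Pi$, because every point lies on a line meeting these three lines in at least two points. Hence $\Phi$ also preserves noncollinearity.

Let $(p_1,p_2;p_3,p_4)$ be a harmonic quadruple of distinct points on a line $\ell\subseteq\Pi$. Take $u\notin\ell$, and take $v\neq u$ on the line $up_3$ so close to $u$ that the points $p_1v\cap p_2u$ and $p_2v\cap p_1u$ exist in $\Pi$. By the complete quadrangle construction, harmonicity means that these two points are collinear with $p_4$. The images form a configuration of the same kind. Thus $\Phi$ preserves harmonic quadruples.

Choose a projective coordinate on the completion of $\ell$ in which its point at infinity has an irrational coordinate $\theta$. Choose a projective coordinate on the image line such that the resulting map $h$ fixes $0,1,\infty$. The quadruples $(s,t;\frac{s+t}2,\infty)$ give
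\begin{equation}\label{e:jensen}
h\big(\tfrac{s+t}2\big)=\tfrac12\big(h(s)+h(t)\big)\quad\text{whenever } s,t,\tfrac{s+t}2\in\RR\smallsetminus\{\theta\}.
\end{equation}
So $h$ fixes the dyadic rationals. Suppose that $h(t)\neq t$. Choose a dyadic $m$ strictly between $t$ and $h(t)$. Choose a dyadic $s\neq t$ with $d^2:=(s-m)(t-m)>0$ and $m\pm d\neq\theta$. The quadruple $(m-d,m+d;s,t)$ is harmonic, and $h(m\pm d)=m\pm d'$ for some $d'\neq0$ by \eqref{e:jensen}. Hence $(s-m)(h(t)-m)=d'^2>0$, contrary to the choice of $m$.

Thus $\Phi|_\ell$ is the restriction of a projectivity. It sends all finite points to finite points, so it is affine. A map that is affine on every line is affine.
\end{proof}

\begin{lemma}\label{l:exterior}
Suppose that $\Phi\colon E_\rho\to\HH$ is injective, that it maps every line contained in $E_\rho$ into a line, and that it maps no plane contained in $E_\rho$ into a line. Then there are an injective linear map $M\colon\HH\to\HH$ and $c\in\HH$ such that $\Phi(p)=Mp+c$ on $E_\rho$.
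\end{lemma}

\begin{proof}
By Lemma~\ref{l:plane} and $\dim\HH\geq3$, the map $\Phi$ is affine on every closed hyperplane contained in $E_\rho$. Fix two such hyperplanes $\Pi_1,\Pi_2$ with independent normals $\nu_1,\nu_2$. There is an affine map $\Psi$ on $\HH$ that agrees with $\Phi$ on $\Pi_1\cup\Pi_2$. Given $p\in E_\rho$, choose a unit vector $\nu\notin\operatorname{span}\{\nu_1,\nu_2\}$ with $\innp{\nu,p}>\rho$. The hyperplane $\Pi:=p+\{\nu\}^\perp$ lies in $E_\rho$ and is the affine hull of $(\Pi\cap\Pi_1)\cup(\Pi\cap\Pi_2)$. Hence $\Phi(p)=\Psi(p)$. The linear part of $\Psi$ is injective because $\Phi$ is.
\end{proof}

\section{Operators preserving one Bregman distance}\label{s:main}

In the first four subsections, we assume that
\[
\boxed{\ \dom f\text{ is open and } T\colon U\to V \text{ preserves the distance } 1.\ }
\]

\subsection*{From two spheres to the whole domain}

We say that $T$ is \emph{projective on $S_y$} if there is a bounded linear bijection $\Lambda_y\colon W_y\to W^g_{Ty}$ with $\Lambda_ya(x)\in\RR\,a^g(Tx)$ for all $x\in S_y$. The next result requires no regularity of $T$.

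\begin{proposition}\label{p:two}
Let $y_1,y_2\in U$ satisfy $\D_f(y_1,y_2)<1$ and $Ty_1\neq Ty_2$. If $T$ is projective on $S_{y_1}$ and on $S_{y_2}$, then $T$ is an affine isometry.
\end{proposition}

\begin{proof}
Write $W_i$, $W_i'$ and $\Lambda_i$ for $W_{y_i}$, $W^g_{Ty_i}$ and $\Lambda_{y_i}$.

\emph{Step 1: Gluing.} For $x\in C:=S_{y_1}\cap S_{y_2}$, we have $\Lambda_2a(x)=\theta(x)\Lambda_1a(x)$ with $\theta(x)\neq0$. Let $w$ be the point of the bisector given by Lemma~\ref{l:lift}(ii), and put $\hat w:=a_{y_1}(w)$. Every line through $w$ in the bisector meets $C$ in two points $x,x'$, and $\hat w=ta(x)+(1-t)a(x')$ with $0<t<1$. Hence
\[
\Lambda_1^{-1}\Lambda_2\hat w=t\theta(x)a(x)+(1-t)\theta(x')a(x').
\]
There are at least two such lines, and the spans of two of the corresponding pairs meet in $\RR\hat w$. So $\Lambda_1^{-1}\Lambda_2\hat w=\theta_0\hat w$ for some $\theta_0$, and therefore $\theta\equiv\theta_0$ on $C$.

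After rescaling $\Lambda_2$, Lemma~\ref{l:lift}(ii) shows that $\Lambda_1=\Lambda_2$ on $W_1\cap W_2$. As $W_1+W_2=\widehat\HH$, the two maps have a common bounded linear extension $\Lambda$. The space $\Lambda(W_1\cap W_2)$ is contained in $W_1'\cap W_2'$. Both have codimension one in $W_1'$, because $Ty_1\neq Ty_2$. So they are equal, and $\Lambda$ is a bijection of $\widehat\HH$.

\emph{Step 2: Propagation.} Define
\[
Z:=\{z\in U:\Lambda W_z=W^g_{Tz}\},\qquad X:=\{x\in U:\Lambda a(x)\in\RR\,a^g(Tx)\},
\]
and $Z_0:=\{z\in U:z^*\in\inte\nabla f(Z)\}$. We claim that $Z_0=U$. Note that $\Lambda W_z\subseteq W^g_{Tz}$ already implies $z\in Z$.

First, $Z_0\neq\varnothing$. Indeed, the conditions $0<\D_f(y_i,z)<1$, $i=1,2$, define a nonempty open set of vectors $z^*$. For such $z$, the space $W_z\cap W_i$ is spanned by $a(S_z\cap S_{y_i})$, so $\Lambda$ maps it into $W^g_{Tz}$. By Lemma~\ref{l:lift}(i), these two spaces add up to $W_z$.

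Next, let $z\in Z_0$. We show that $S_z\subseteq\inte X$. Let $x$ be sufficiently close to a given point of $S_z$. By Lemma~\ref{l:sphere}(ii) applied to $f^*$, the set
\[
\Gamma:=\{u^*:u\in Z_0,\ \D_f(x,u)=1\}
\]
is nonempty and lies in no closed hyperplane. Choose $\alpha$ such that $\Lambda^{-1}a^g(Tx)-\alpha a(x)$ has the form $(\xi,t,0)$. This vector belongs to $W_u$ whenever $u^*\in\Gamma$, so $\innp{\cdot,\xi}=t$ on $\Gamma$. Thus $\xi=0$ and $t=0$, and $x\in X$.

Now let $z\in Z_0$ and $\D_f(z,z')<1$. Then $S_{z'}$ meets $S_z$, and hence $\inte X$. The continuous affine function $b^g_{Tz'}\circ\Lambda\circ a_{z'}$ vanishes on $S_{z'}\cap\inte X$, so it vanishes identically by Lemma~\ref{l:sphere}(ii). Thus $z'\in Z$. As the condition on $z'^*$ is open, $z'\in Z_0$.

Finally, if $z_k\in Z_0$ and $z_k^*\to z'^*\in U^*$, then $\D_f(z_k,z')=\D_{f^*}(z'^*,z_k^*)\to0$, since $f^*$ is locally Lipschitz. So $\nabla f(Z_0)$ is nonempty, open and closed in $U^*$. The claim follows.

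\emph{Step 3: Centers.} By Step~2, $b_z\circ\Lambda^{-1}=\nu(z)b^g_{Tz}$ with $\nu(z)\neq0$. The factor $\nu(z)=b_z(\Lambda^{-1}\ee)$ is continuous in $z^*$, so its sign is constant. Fix $y\in U$ and write $v:=\Lambda^{-1}(a^g(Ty)+\ee)=(\xi,t,\alpha)$. By \eqref{e:lift},
\[
(\forall z\in U)\quad t-\innp{z^*,\xi}+\alpha\big(f^*(z^*)-1\big)=\nu(z)\D_g(Ty,Tz).
\]
This function of $z^*$ has an extremum at $y^*$, so $\xi=\alpha\nabla f^*(y^*)=\alpha y$. Thus $v-\alpha(a(y)+\ee)$ lies in $\RR\ee\cap W_y=\{0\}$. We obtain
\begin{equation}\label{e:center}
(\forall y\in U)\quad \Lambda\big(a(y)+\ee\big)=\kappa(y)\big(a^g(Ty)+\ee\big),\quad\text{where }\kappa(y)\neq0.
\end{equation}

\emph{Step 4: Conclusion.} For $x\in S_{y_1}$, we also have $\Lambda a(x)=\mu(x)a^g(Tx)$ with $\mu(x)\neq0$. In particular, $T$ is injective on $S_{y_1}$. Subtracting from \eqref{e:center} gives
\[
(\forall x\in S_{y_1})\quad\Lambda\ee=\big(\kappa(x)-\mu(x)\big)a^g(Tx)+\kappa(x)\ee.
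\]
The last coordinate shows that $\kappa-\mu$ is constant on $S_{y_1}$, and the first shows that this constant is $0$. So we may rescale $\Lambda$ to have $\Lambda\ee=\ee$ and $\mu\equiv1$. Now $\Lambda$ preserves the last coordinate on $\{\ee\}\cup a(S_{y_1})$, and hence on its span $\widehat\HH$. Therefore $\kappa\equiv1$ on $U$, and \eqref{e:center} becomes
\[
(\forall y\in U)\quad\big(Ty,\ g(Ty)-f(y),\ 1\big)=\Lambda(y,0,1).
\]
So $T$ and $g\circ T-f$ are restrictions of continuous affine maps. The linear part of $T$ is the map induced by $\Lambda$ on $(\HH\times\RR\times\{0\})/\RR\ee$, which is bijective.
\end{proof}

\subsection*{The induced map on bisectors}

Fix $y\in U$, and assume that $\HH=\RR^n$ or that $\dom f^*$ is open. Take $\rho$ so large that
\begin{equation}\label{e:rho}
E:=E_\rho\subseteq\ran\sigma_y\qquad\text{and}\qquad \D_f(\cdot,y)<1\ \text{ on } B[y;1/\rho].
\end{equation}
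For a point $p\in E$ and a line $\ell\subseteq E$, define
\[
H_p:=\{x\in\HH:\innp{p,x-y}=1\},\quad H_\ell:=\bigcap_{p\in\ell}H_p,\quad C_p:=H_p\cap S_y,\quad C_\ell:=H_\ell\cap S_y.
\]
The flats $H_p$ and $H_\ell$ have codimensions $1$ and $2$. Their distances from $y$ are $1/\norm p$ and $1/\dist(0,\ell)$; indeed, if $p_0$ is the point of $\ell$ nearest to $0$, then $y+p_0/\norm{p_0}^2$ is the point of $H_\ell$ nearest to $y$. Thus they are exactly the flats of these codimensions whose distance from $y$ lies in $\left]0,1/\rho\right[$. By Lemma~\ref{l:sphere}(iii), $C_p$ and $C_\ell$ have at least two points.

Let $E^\circ:=\{p\in E:T\sigma_y^{-1}(p)\neq Ty\}$ and
\[
\Phi:=\sigma^g_{Ty}\circ T\circ\sigma_y^{-1}\colon E^\circ\to\HH.
\]
Since $T(S_y\cap S_z)\subseteq S^g_{Ty}\cap S^g_{Tz}$, identity \eqref{e:bisector} yields
\begin{equation}\label{e:incidence}
(\forall p\in E^\circ)(\forall x\in S_y)\quad\innp{p,x-y}=1\ \Rightarrow\ \innp{\Phi(p),Tx-Ty}=1.
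\end{equation}

\begin{definition}
A point $p\in E$ is \emph{regular} if $T(C_p)$ lies in no flat of codimension $2$. A line $\ell\subseteq E$ is \emph{regular} if $T(C_\ell)$ lies in no flat of codimension $3$.
\end{definition}

\begin{proposition}\label{p:one}
The following hold.
\begin{enumerate}
\item If $\ell\subseteq E$ is regular, then $\Phi(\ell\cap E^\circ)$ lies in a line.
\item Suppose that $T$ is injective on $\{y\}\cup\sigma_y^{-1}(E)$ and that all points and lines of $E$ are regular. Then $\Phi(p)=Mp+c$ on $E$, with $M$ linear and injective, and
\begin{equation}\label{e:M}
(\forall x\in S_y)(\forall p\in\HH)\quad\innp{Mp,Tx-Ty}=\lambda(x)\innp{p,x-y},
\end{equation}
where $\lambda(x):=1-\innp{c,Tx-Ty}$.
\item If, in addition, $M$ is bounded and surjective, then $T$ is projective on $S_y$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Suppose that three values $q_1,q_2,q_3$ of $\Phi$ on $\ell$ are not collinear. By \eqref{e:incidence}, $\innp{q_i,Tx-Ty}=1$ for all $x\in C_\ell\neq\varnothing$. So the $q_i$ are linearly independent, and $T(C_\ell)$ lies in a flat of codimension $3$.

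(ii): Here $E^\circ=E$, and $\Phi$ is injective by Lemma~\ref{l:inversion}(i). Suppose that $\Phi$ maps a plane $\Pi\subseteq E$ into a line $\ell'$. Choose $\bar p\in E\cap(\Pi-\Pi)$ and let $x\in C_{\bar p}$. The function $\innp{\cdot,x-y}$ is not constant on $\Pi$, so it equals $1$ on a line of $\Pi$. The image of that line contains two points of $\ell'$. By \eqref{e:incidence}, $\innp{\cdot,Tx-Ty}=1$ on $\ell'$. Thus $T(C_{\bar p})$ lies in a flat of codimension $2$, which is excluded. Now (i) and Lemma~\ref{l:exterior} provide $M$ and $c$.

For $x\in S_y$, the affine function $p\mapsto1-\innp{Mp+c,Tx-Ty}$ vanishes on the part of the hyperplane $\innp{\cdot,x-y}=1$ that lies in $E$, and hence on the whole hyperplane. So it is a multiple of $1-\innp{\cdot,x-y}$. This is \eqref{e:M}.

(iii): The bounded linear bijection $N(u,\alpha):=(M^\top u,\alpha-\innp{c,u})$ of $\HH\times\RR$ sends $(Tx-Ty,1)$ to $\lambda(x)(x-y,1)$. So $\lambda(x)\neq0$, and $\Lambda_y:=(\pi^g_{Ty})^{-1}N^{-1}\pi_y$ has the required property.
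\end{proof}

\subsection*{Sections of a sphere}

In this subsection and the next, $\HH=\RR^n$. Then $S_y$ is the boundary of the compact convex body $K_y:=\{x:\D_f(x,y)\leq1\}\subseteq U$. The point at which a ray from an interior point leaves $K_y$ depends continuously on the ray. In addition to \eqref{e:rho}, we require that $\norm{\sigma_y}\leq\rho$ on $S_y$. By \eqref{e:bisector},
\begin{equation}\label{e:voronoi}
(\forall w\in B[y;1/\rho])(\forall x\in S_y)\quad\D_f(w,x)\geq\D_f(w,y).
\end{equation}
The following lemma is the key to the one-directional hypothesis. Its proof builds an ordered simplex with unit edges, one vertex at a time. Each vertex is chosen by an extremal rule which guarantees that the next one exists.

\begin{lemma}\label{l:sections}
Let $A$ be a flat of dimension $d$ that meets $B[y;1/\rho]$. Suppose that $T$ is injective and $d\geq1$, or that $T$ is continuous and $d\geq2$. Then $\dim\aff T(A\cap S_y)\geq d$.

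Consequently, if $T$ is injective or continuous, then all points of $E$ are regular. So are all lines of $E$, provided that $T$ is injective or $n\geq4$.
\end{lemma}

\begin{proof}
Call a flat $A$ of positive dimension \emph{admissible} if there is $w\in A\cap K_y$ such that
\[
m_A(w):=\min_{x\in A\cap S_y}\big(\D_f(w,x)-\D_f(w,y)\big)\geq0.
\]
Since $m_A=-1$ on $A\cap S_y$, such a point $w$ lies in $\inte K_y$. By \eqref{e:voronoi}, it suffices to prove the inequality for admissible flats.

Let $A$ be admissible with $d\geq2$. The function $m_A$ is continuous on the convex set $A\cap K_y$, so it vanishes at some $w_1$. Let $x_1\in A\cap S_y$ attain the minimum in $m_A(w_1)$, and let $A_1$ be the intersection of $A$ with the bisector of $y$ and $x_1$. Then $w_1\in A_1$ and $x_1\notin A_1$. So $\dim A_1=d-1$, and $A_1$ is admissible because $m_{A_1}(w_1)\geq m_A(w_1)=0$. Moreover, $A_1\cap S_y\subseteq S_y\cap S_{x_1}$ and $Tx_1\neq Ty$. Hence $T(A_1\cap S_y)$ lies in the bisector of $Ty$ and $Tx_1$, which does not contain $Tx_1$. Therefore
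\begin{equation}\label{e:step}
\dim\aff T(A\cap S_y)\geq1+\dim\aff T(A_1\cap S_y).
\end{equation}
It remains to start the induction. If $T$ is injective and $d=1$, then $T(A\cap S_y)$ consists of two points. If $T$ is continuous and $d=2$, then $T(A\cap S_y)$ is connected and, by \eqref{e:step}, not a singleton. So it is an infinite subset of $S^g_{Ty}$, and it lies in no line by Lemma~\ref{l:sphere}(i).
\end{proof}

\subsection*{Continuous operators}

\begin{proposition}\label{p:cont}
Suppose that $\HH=\RR^n$ and that $T$ is continuous.
\begin{enumerate}
\item The operator $T$ is injective on some nonempty open set.
\item If $T$ is injective on $\{y\}\cup\sigma_y^{-1}(E)$, then all lines of $E$ are regular.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Since $T$ is not constant and $U$ is connected, we can choose $y$ such that $T$ is constant on no neighborhood of $y$. Then $T$ takes uncountably many values on every such neighborhood. By Lemma~\ref{l:inversion}, $\Phi$ is continuous on the open set $E^\circ$ and takes uncountably many values. Hence
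\[
\Omega:=\{q\in E^\circ:\Phi\text{ is constant on no neighborhood of }q\}\neq\varnothing.
\]
We establish three properties of an arbitrary $q\in\Omega$.

\emph{{\rm(a)} $\Phi$ is not constant on any open segment in $E^\circ$ through $q$.} Suppose that $\Phi(q+th)=\Phi(q)$ for small $|t|$, where $h\neq0$. Since $q$ is regular, \eqref{e:incidence} gives $x_1,\dots,x_n\in C_q$ for which the vectors $Tx_i-Ty$ are linearly independent. The set $C_q$ bounds a strictly convex body in $H_q$, and $\dim H_q\geq2$. So no nonempty relatively open part of $C_q$ lies in a proper subflat of $H_q$. After a perturbation, we may therefore assume that $\innp{h,x_i-y}\neq0$ for all $i$.

For $q'$ close to $q$, there are points $x_i'\in C_{q'}$ close to $x_i$, because $H_q$ meets $\inte K_y$. The numbers
\[
t_i:=\frac{1-\innp{q,x_i'-y}}{\innp{h,x_i'-y}}
\]
are small, and $x_i'\in C_{q+t_ih}$. By \eqref{e:incidence}, $\innp{\Phi(q'),Tx_i'-Ty}=1=\innp{\Phi(q),Tx_i'-Ty}$. The vectors $Tx_i'-Ty$ are still independent, so $\Phi(q')=\Phi(q)$. This contradicts $q\in\Omega$.

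\emph{{\rm(b)} No planar disc in $E^\circ$ centered at $q$ is mapped into a line.} Suppose that such a disc is mapped into a line $\ell'$. For each $x\in C_q$, the disc contains an open segment through $q$ on which $\innp{\cdot,x-y}=1$. By (a) and \eqref{e:incidence}, $\innp{\cdot,Tx-Ty}=1$ on $\ell'$. This contradicts the regularity of $q$.

\emph{{\rm(c)} Some line through $q$ is regular, together with all nearby lines.} For $n\geq4$, this follows from Lemma~\ref{l:sections}. Let $n=3$. Then $C_\ell$ consists of two points, which depend continuously on $\ell$, and $\ell$ is regular exactly when their images differ. This is an open condition. Suppose that no line through $q$ is regular. Then $T$ identifies the endpoints of every chord of $C_q$ that passes at distance less than $1/\rho$ from $y$. Every point of $C_q$ is an endpoint of such a chord, and it can be moved slightly while the other endpoint stays fixed. So $T$ is locally constant on the connected set $C_q$, contrary to the regularity of $q$.

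Fix $q_0\in\Omega$ and a line through $q_0$ as in (c). By (a), this line contains $p_0\in E^\circ$ with $\Phi(p_0)\neq\Phi(q_0)$. Choose open balls $P\ni p_0$ and $Q\ni q_0$ in $E^\circ$ such that $\Phi(P)\cap\Phi(Q)=\varnothing$ and all lines joining $P$ to $Q$ are regular. We claim that $\Phi$ is injective on $P$.

Suppose that $\Phi(p)=\Phi(p')=v$ for distinct $p,p'\in P$. There is $q\in\Omega\cap Q$ off the line $pp'$. Otherwise $\Phi$ would be locally constant on the complement of that line in $Q$, which is connected and dense, and so $\Phi$ would be constant on $Q$. Let $\ell'$ be the line through $v$ and $\Phi(q)$. If $w$ lies in the plane of $p,p',q$ and is close to $q$, then the line $p'w$ meets the line $pq$ at a point $w_1\in Q$. By Proposition~\ref{p:one}(i), first $\Phi(w_1)\in\ell'\smallsetminus\{v\}$, and then $\Phi(w)\in\ell'$. This contradicts (b). Hence $T$ is injective on the open set $\sigma_y^{-1}(P)$.

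(ii): By Lemma~\ref{l:sections}, we may assume that $n=3$. The map $\Phi$ is continuous and injective on $E$. Suppose that $C_\ell=\{x,x'\}$ with $Tx=Tx'$. The planes $\Pi:=\{\innp{\cdot,x-y}=1\}$ and $\Pi':=\{\innp{\cdot,x'-y}=1\}$ are distinct and contain $\ell$. By \eqref{e:incidence}, $\Phi$ maps both $\Pi\cap E$ and $\Pi'\cap E$ into the plane $\{\innp{\cdot,Tx-Ty}=1\}$. By invariance of domain, $\Phi(\Pi\cap E)$ is open in that plane. It therefore contains the images of points of $\Pi'\smallsetminus\Pi$ near a point of $\ell$, contrary to injectivity.
\end{proof}

\subsection*{The rigidity theorems}

We now drop the boxed assumption of this section.

\begin{theorem}\label{t:main}
Let $n\geq3$, let $f,g\in\Gamma_0(\RR^n)$ be Legendre, and suppose that $\dom f$ or $\dom f^*$ is open. Let $r,s>0$, and let $T\colon U\to V$ be continuous or injective with
\[
(\forall x,y\in U)\quad\D_f(x,y)=r\ \Rightarrow\ \D_g(Tx,Ty)=s.
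\]
Then the following hold.
\begin{enumerate}
\item $T$ is the restriction of a continuous affine bijection of the whole space, and $T(U)=V$.
\item $g\circ T=\frac sr f+l$ for a continuous affine function $l$.
\item $(\forall x,y\in U)$ $\D_g(Tx,Ty)=\frac sr\D_f(x,y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $f$ by $f/r$ and $g$ by $g/s$, we may assume that $r=s=1$. By Lemma~\ref{l:affine}, it suffices to show that $T$ is an affine isometry.

Suppose first that $\dom f$ is open. By hypothesis or by Proposition~\ref{p:cont}(i), $T$ is injective on a nonempty open set $O$. Let $y\in O$. By Lemma~\ref{l:inversion}(iii), we can enlarge $\rho$ so that $\sigma_y^{-1}(E)\subseteq O$. All points and lines of $E$ are regular, by Lemma~\ref{l:sections} and Proposition~\ref{p:cont}(ii). An injective linear map of $\RR^n$ is bounded and surjective, so Proposition~\ref{p:one} shows that $T$ is projective on $S_y$. Now apply Proposition~\ref{p:two} to two nearby points of $O$.

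Suppose next that $\dom f^*$ is open. The operator $\widetilde T:=\nabla g\circ T\circ\nabla f^*$ is continuous or injective. By Fact~\ref{f:legendre}, it preserves the distance $1$ for the pair $(f^*,g^*)$. By the first case, $\widetilde T$ is affine with an invertible linear part $L$, and $g^*\circ\widetilde T=f^*+\innp{w,\cdot}+\beta$ for some $w$ and $\beta$. Differentiating at $x^*$ gives $L^\top Tx=x+w$. So $T$ is the restriction of an affine bijection. Moreover,
\[
\D_g(Tx,Ty)=\D_{g^*}(\widetilde Ty^*,\widetilde Tx^*)=\D_{f^*}(y^*,x^*)=\D_f(x,y).
\]
Fixing $y$, we see that $g\circ T-f$ is affine on $U$.
\end{proof}

\begin{theorem}\label{t:hilbert}
Suppose that $\dim\HH\geq3$ and that the domains of $f$, $f^*$, $g$ and $g^*$ are open. Let $r,s>0$, and let $T\colon U\to V$ be a bijection with
\[
(\forall x,y\in U)\quad\D_f(x,y)=r\ \Leftrightarrow\ \D_g(Tx,Ty)=s.
\]
Then all conclusions of Theorem~\ref{t:main} hold.
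\end{theorem}

\begin{proof}
Again let $r=s=1$, and fix $y\in U$. If $p\in E$, then $T(C_p)$ is the whole intersection of $S^g_{Ty}$ with a bisector. If $\ell\subseteq E$, then $T(C_\ell)$ is the whole intersection of $S^g_{Ty}$ with two bisectors. Each of these sets has two distinct points, and $\D_g(\cdot,Ty)<1$ at their midpoint. By Lemma~\ref{l:sphere}(iii), their affine hulls are flats of codimension at most $1$ and $2$, respectively. Thus all points and lines of $E$ are regular, and Proposition~\ref{p:one}(ii) provides $M$ and $c$.

The same argument for $T^{-1}$ at $Ty$ shows that $\sigma_y\circ T^{-1}\circ(\sigma^g_{Ty})^{-1}$ has the form $q\mapsto M'q+c'$ outside a ball, with $M'$ injective. For $q\neq0$ and all large $t$, we get $tq=M(tM'q+c')+c$. So $MM'=\Id$, and $M$ is surjective. Every $u\in\HH$ is a multiple of a vector in $S^g_{Ty}-Ty=T(S_y)-Ty$. Hence $\innp{M\cdot,u}$ is continuous by \eqref{e:M}, and $M$ is bounded by the closed graph theorem. By Proposition~\ref{p:one}(iii), $T$ is projective on every unit sphere. Proposition~\ref{p:two} and Lemma~\ref{l:affine} finish the proof.
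\end{proof}

\begin{example}\label{e:sharp}
The following examples show some limits of these theorems.
\begin{enumerate}
\item Both theorems fail on $\RR$. For $f=g=\frac12|\cdot|^2$, the homeomorphism $x\mapsto x+\frac1{4\pi}\sin(2\pi x)$ preserves the distance $\frac12$ in both directions.
\item On an infinite-dimensional separable Hilbert space, there is a strongly convex function with Lipschitz gradient that has a continuous Bregman isometry which is not affine. Thus surjectivity cannot be omitted from Theorem~\ref{t:hilbert}.
\end{enumerate}
\end{example}

\begin{proof}
(i): The map is increasing and commutes with $x\mapsto x+1$.

(ii): Let $F(s,t):=\frac12(s^2+t^2)-\frac1{10}\sin^2s\,\sin t$. The eigenvalues of its Hessian lie in $[0.7,1.3]$. The minimizer $h(s)$ of $F(s,\cdot)$ solves $t=\frac1{10}\sin^2s\,\cos t$, so $h$ is smooth, bounded and not constant. Put $k(s):=F(s,h(s))$. Then $k(0)=k'(0)=0$, and $k''\in[0.7,1.3]$ because $k''$ is a Schur complement of the Hessian. Since $\nabla F(s,h(s))=(k'(s),0)$,
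\[
\D_F\big((s,h(s)),(s',h(s'))\big)=\D_k(s,s').
\]
On $\ell^2(\mathbb N;\RR^2)\times\ell^2(\mathbb N)$, define $f(u,s):=\sum_iF(u_i)+\sum_ik(s_i)$ and
\[
T(u,s):=\Big(\big((s_0,h(s_0)),u_0,u_1,\dots\big),\ (s_1,s_2,\dots)\Big).
\]
Then $T$ preserves $\D_f$ term by term, and it is not affine because $h$ is not.
\end{proof}

\section{Bregman isometries and circumcenter methods}\label{s:appl}

In this section, $\HH=\RR^n$ with $n\geq3$, $g=f$, and $\dom f$ or $\dom f^*$ is open. Let $\Iso(f)$ be the group of affine bijections $T$ such that $f\circ T=f+l$ for some affine function $l$. By Theorem~\ref{t:main} and Lemma~\ref{l:affine}, the following are equivalent for $T\colon U\to U$:
\begin{itemize}
\item $T$ is continuous or injective, and it preserves one positive distance;
\item $T$ is the restriction to $U$ of a Bregman isometry in the sense of \cite[Definition~4.7]{O};
\item $T$ is the restriction to $U$ of an element of $\Iso(f)$.
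\end{itemize}

\begin{corollary}\label{c:entropies}
A continuous or injective operator $T\colon U\to U$ preserves some distance $r>0$ if and only if it has the following form, where $\pi$ denotes a permutation.
\begin{enumerate}
\item For the Boltzmann--Shannon entropy on $\left]0,+\infty\right[^n$: $Tx=(x_{\pi(i)})_i$.
\item For the Burg entropy on $\left]0,+\infty\right[^n$: $Tx=(c_ix_{\pi(i)})_i$ with all $c_i>0$.
\item For the Fermi--Dirac entropy on $\left]0,1\right[^n$: the $i$th coordinate function of $T$ is $x\mapsto x_{\pi(i)}$ or $x\mapsto 1-x_{\pi(i)}$.
\item For the Kullback--Leibler divergence on the positive probability vectors in $\RR^N$, $N\geq4$: $Tx=(x_{\pi(i)})_i$.
\item For the quantum relative entropy $\tr X(\ln X-\ln Y)$ on the invertible complex $d\times d$ density matrices, $d\geq2$: $TX=QXQ^{-1}$ with $Q$ unitary or antiunitary.
\end{enumerate}
\end{corollary}

\begin{proof}
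The listed maps are isometries, so we prove necessity. In (i)--(iii), $f$ is Legendre and $\dom f^*$ is open \cite[Examples~2.1]{BC2003}. In (iv) and (v), we identify the affine hull of $U$ with its parallel subspace, whose dimension is $N-1$ or $d^2-1$. Up to an affine term, the conjugate is $\ln\sum_ie^{\xi_i}$ on the vectors with sum zero, or $\ln\tr e^{\Xi}$ on the traceless Hermitian matrices. It is finite, smooth and strictly convex. Thus Theorem~\ref{t:main} applies in all cases, and $T$ is an affine automorphism of the closure of $U$.

The affine automorphisms of the orthant, the cube and the simplex are the maps in (ii), (iii) and (iv). In (i), a factor $c_i$ multiplies the corresponding term of $\D_f$ by $c_i$, so $c_i=1$. Finally, Kadison's theorem \cite{Kadison} states that every affine bijection of the set of density matrices is a unitary or antiunitary conjugation.
\end{proof}

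Items (ii) and (iii) show that the operators of \cite[Examples~4.9 and 4.10]{O} are the only ones, up to permutations. The conclusion of (v) was obtained in \cite[Theorem~3]{M11} for surjective maps that preserve every value of the relative entropy.

\begin{lemma}\label{l:compact}
For $z\in U$, the group $G_z:=\{T\in\Iso(f):Tz=z\}$ is compact. Consequently, its elements are Euclidean isometries for a common inner product on $\RR^n$.
\end{lemma}

\begin{proof}
Put $h:=\D_f(\cdot,z)$. Then $G_z$ is the group of affine bijections with $h\circ T=h$. It preserves the bounded neighborhood $\{h\leq1\}$ of $z$, so it is bounded. If $T_k\in G_z$ and $T_k\to T$, then $T$ is invertible and $T_k^{-1}\to T^{-1}$. Lower semicontinuity gives $h\circ T\leq h$ and $h\circ T^{-1}\leq h$, so $T\in G_z$. The inner product is obtained by averaging over the Haar measure.
\end{proof}

\begin{corollary}\label{c:limit}
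Let $T_1,\dots,T_m\colon U\to U$ have a common fixed point. Suppose that each $T_i$ is continuous or injective and preserves some distance $r_i>0$. Then there is an affine map $P$, which depends on $T_1,\dots,T_m$ but not on $f$, with the following properties.
\begin{enumerate}
\item For $x\in U$, the point $Px$ is the unique minimizer of $\D_f(x,\cdot)$ on $C:=\bigcap_i\Fix T_i\subseteq U$, that is, the forward Bregman projection of $x$ onto $C$.
\item Suppose that $x_{k+1}\in\aff\{x_k,T_1x_k,\dots,T_mx_k\}$ for all $k$, as in the forward and backward Bregman circumcenter methods. Then $Px_0$ is the only possible cluster point of $(x_k)$ in $C$. In particular, it is the limit in \cite[Theorems~4.12 and 4.14]{O}.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{t:main} and Lemma~\ref{l:compact}, the closed group $G$ generated by the $T_i$ is a compact subgroup of $\Iso(f)$. Put $Px:=\int_GTx\,\mathrm dT$, with the normalized Haar measure. Then $P$ is affine, $PT_i=P=T_iP$, $P=\Id$ on $C$, and $P(U)\subseteq C$.

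(i): Let $x\in U$ and $z\in C$. The function $\D_f(\cdot,z)-\D_f(\cdot,Px)$ is affine and $G$-invariant on $U$, so it has the same value at $x$ and at $Px$. Thus $\D_f(x,z)=\D_f(x,Px)+\D_f(Px,z)$.

(ii): By induction, $Px_k=Px_0$. A cluster point $\bar x\in C$ therefore satisfies $\bar x=P\bar x=Px_0$.
\end{proof}

The Euclidean circumcentered-reflection method applies to arbitrary linear equations because every hyperplane has an isometric reflector. Our last result shows that only quadratic functions have this property, even if a reflector is asked to preserve just one distance.

\begin{corollary}\label{c:reflect}
The following are equivalent.
\begin{enumerate}
\item For every hyperplane $H$ that meets $U$, there is a continuous or injective operator $R_H\colon U\to U$, different from $\Id$, that fixes each point of $H\cap U$ and preserves some positive distance.
\item $U=\RR^n$, and $f$ is a quadratic polynomial with positive definite Hessian.
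\end{enumerate}
\end{corollary}

\begin{proof}
(ii)$\Rightarrow$(i): Take the orthogonal reflectors for the inner product given by the Hessian.

(i)$\Rightarrow$(ii): By Theorem~\ref{t:main}, each $R_H$ lies in $\Iso(f)$ and fixes $H$ pointwise. Fix $z\in U$ and use the inner product of Lemma~\ref{l:compact}. For $H\ni z$, the operator $R_H$ must be the orthogonal reflector across $H$. Composing the reflectors across $n$ mutually orthogonal hyperplanes shows that $x\mapsto2z-x$ belongs to $\Iso(f)$. Composing two such maps, we find that $\Iso(f)$ contains all small translations, and hence all translations. Thus $U=\RR^n$, and $\nabla f(x+h)-\nabla f(x)$ does not depend on $x$. So $\nabla f-\nabla f(0)$ is additive and continuous, and therefore linear. The Hessian is positive definite by strict convexity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBC} H.~H. Bauschke, J.~M. Borwein, and P.~L. Combettes. Essential smoothness, essential strict convexity, and Legendre functions in Banach spaces. \emph{Commun. Contemp. Math.}, 3:615--647, 2001.

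\bibitem{BC2003} H.~H. Bauschke and P.~L. Combettes. Iterating Bregman retractions. \emph{SIAM J. Optim.}, 13:1159--1173, 2003.

\bibitem{BC2017} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BOW} H.~H. Bauschke, H.~Ouyang, and X.~Wang. Circumcentered methods induced by isometries. arXiv:1908.11576.

\bibitem{BQ} F.~S. Beckman and D.~A. Quarles, Jr. On isometries of Euclidean spaces. \emph{Proc. Amer. Math. Soc.}, 4:810--815, 1953.

\bibitem{BBS} R.~Behling, J.~Y. Bello Cruz, and L.-R. Santos. Circumcentering the Douglas--Rachford method. \emph{Numer. Algorithms}, 78:759--776, 2018.

\bibitem{BNN} J.-D. Boissonnat, F.~Nielsen, and R.~Nock. Bregman Voronoi diagrams. \emph{Discrete Comput. Geom.}, 44:281--307, 2010.

\bibitem{Cara} C.~Carath\'eodory. The most general transformations of plane regions which transform circles into circles. \emph{Bull. Amer. Math. Soc.}, 43:573--579, 1937.

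\bibitem{CV} D.~S. Carter and A.~Vogt. Collinearity-preserving functions between Desarguesian planes. \emph{Mem. Amer. Math. Soc.}, 27(235), 1980.

\bibitem{Geher} Gy.~P. Geh\'er. A contribution to the Aleksandrov conservative distance problem in two dimensions. arXiv:1505.00459.

\bibitem{Kadison} R.~V. Kadison. Transformations of states in operator theory and dynamics. \emph{Topology}, 3(suppl.~2):177--198, 1965.

\bibitem{MS} M.~Mainkar and B.~Schmidt. Preserve one, preserve all. arXiv:1909.05276.

\bibitem{M08} L.~Moln\'ar. Maps on states preserving the relative entropy. \emph{J. Math. Phys.}, 49:032114, 2008.

\bibitem{M11} L.~Moln\'ar. Order automorphisms on positive definite operators and a few applications. \emph{Linear Algebra Appl.}, 434:2158--2169, 2011.

\bibitem{MPV} L.~Moln\'ar, J.~Pitrik, and D.~Virosztek. Maps on positive definite matrices preserving Bregman and Jensen divergences. arXiv:1509.02316.

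\bibitem{MSz} L.~Moln\'ar and P.~Szokol. Maps on states preserving the relative entropy II. \emph{Linear Algebra Appl.}, 432:3343--3350, 2010.

\bibitem{O} H.~Ouyang. Bregman circumcenters: monotonicity and forward weak convergence. arXiv:2105.02308.

\bibitem{OW} H.~Ouyang and X.~Wang. Bregman circumcenters: basic theory. arXiv:2104.03234.

\bibitem{RS} Th.~M. Rassias and P.~\v{S}emrl. On the Mazur--Ulam theorem and the Aleksandrov problem for unit distance preserving mappings. \emph{Proc. Amer. Math. Soc.}, 118:919--925, 1993.

\bibitem{V} D.~Virosztek. Maps on quantum states preserving Bregman and Jensen divergences. arXiv:1601.06529.

\bibitem{AP} \emph{On the Aleksandrov problem in finite-dimensional Banach spaces}. Preprint, arXiv:2612.46716.

\end{thebibliography}

\end{document}
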